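\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\barcX}{\overline{\mathcal{X}}}
\newcommand{\barW}{\overline{W}}
\newcommand{\barbeta}{\bar{\beta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Elementary Uniqueness Proof for the\\ Reverse-BSDE Diffusion Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reverse diffusions can be used to sample from a density whose normalizing
constant is unknown. Batista, Gon\c{c}alves, Saporito and Targino characterized
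the reverse diffusion as the only solution of a quadratic forward-backward
stochastic differential equation (FBSDE) that meets two admissibility
conditions. Their proof rests on the theorems of Novikov and Girsanov. We prove
the result with no change of measure, by applying It\^o's formula and Fatou's
lemma to one explicit cubic polynomial. The argument is self-contained and uses
only the second admissibility condition, so the Novikov condition can be deleted
from the statement. An example shows that the second condition cannot.
\end{abstract}

\section{Introduction}

Diffusion models produce samples by running a noising process backward in time
\cite{Anderson,Song}. The backward dynamics involve the score of the noised
distribution, which is usually learned from data. In Bayesian computation one has
an unnormalized density in place of data, and the score must be found in another
way.

Batista, Gon\c{c}alves, Saporito and Targino \cite{BGST} obtain it from the $Z$
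component of a coupled FBSDE whose terminal condition is the unnormalized
log-density. Their main result, \cite[Theorem~1]{BGST}, says that the reverse
diffusion is the only admissible solution of this system. To prove it, they
consider the gap between a candidate $Y$ and the value predicted by the
Fokker--Planck equation. Novikov's theorem supplies a new probability measure,
Girsanov's theorem removes the drift of the gap, and a second integrability
condition makes the gap a martingale that ends at zero. We know of no other proof
in the literature.

In this work, we stay under the original measure. Because the gap ends at zero,
the associated stochastic exponential is bounded by a constant times its own
terminal value for as long as the gap stays below a given level. This pathwise
bound lets us apply Fatou's lemma to an explicit local martingale that vanishes
at that level. Sending the level to infinity gives uniqueness.

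Several ingredients come from earlier work. We keep from \cite{BGST} the
comparison of $Y$ with a PDE solution along the candidate forward path, a device
that goes back to the four step scheme \cite{MPY}, and the final appeal to
uniqueness for the reverse SDE. Ankirchner, Imkeller and Popier
\cite[proof of Theorem~2.1]{AIP} express the stochastic exponential through the
solution of a purely quadratic BSDE and bound its mean by Fatou's lemma. They do
so to justify a change of measure, whereas we use the same identity to avoid one.
Our polynomial comes from the classical Brownian martingale $w_t^3-3tw_t$, and
our treatment of time reversal specializes the method of Pardoux \cite{Pardoux}.

Our contribution is a proof that needs fewer tools and fewer hypotheses. The
argument in \cite{BGST} is brief once the theorems of Novikov, Girsanov and
Haussmann--Pardoux \cite{HP} are granted. We use none of the three. Uniqueness
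comes down to Lemma~\ref{lem:cubic}, whose proof from first principles takes half
a page and involves no criterion for a stochastic exponential to be a martingale.
The time-reversal formula, which the statement of the theorem presupposes, is
verified directly in Appendix~\ref{app:reverse}.

\section{Reverse diffusions}

We adopt the setting of \cite{BGST}. The target is a probability density
$p_0=\pi/c$ on $\R^n$, where $\pi$ is known and $c>0$ is not. Fix a continuous
function $\beta:[0,T]\to(0,\infty)$ and consider
\begin{equation}\label{eq:forward}
d\cX_t=-\tfrac12\beta^2(t)\cX_t\,dt+\beta(t)\,dW_t,\qquad \cX_0\sim p_0,
\end{equation}
with $W$ a Brownian motion in $\R^n$ independent of $\cX_0$. Write $p(t,\cdot)$
for the density of $\cX_t$, and set $\barcX_t=\cX_{T-t}$ and
$\barbeta(t)=\beta(T-t)$. We need two of the three assumptions made in
\cite[Theorem~1]{BGST}.

\begin{assumption}[Regular density]\label{ass:smooth}
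The function $p$ is strictly positive, belongs to $C^{1,2}([0,T]\times\R^n)$, and
solves the Fokker--Planck equation
$\partial_tp=\frac12\beta^2(x\cdot\nabla p+np+\Delta p)$.
\end{assumption}

\begin{assumption}[Lipschitz score]\label{ass:lip}
The map $x\mapsto\barbeta(t)\nabla\log p(T-t,x)$ is Lipschitz, uniformly in
$t\in[0,T]$.
\end{assumption}

\begin{remark}
The remaining assumption in \cite{BGST}, a weighted $L^2$ bound on $p_0$, serves
there to invoke \cite{HP}. It plays no role below.
\end{remark}

By Lemma~\ref{lem:reverse} in Appendix~\ref{app:reverse}, there is a Brownian
motion $\barW$, independent of $\barcX_0$, such that
\begin{equation}\label{eq:reverse}
d\barcX_t=b(t,\barcX_t)\,dt+\barbeta(t)\,d\barW_t,\qquad
b(t,x)=\barbeta^2(t)\bigl(\tfrac12x+\nabla\log p(T-t,x)\bigr).
\end{equation}
Since $\barbeta>0$, this equation determines $\barW$ from $\barcX$. We denote by
$(\cF_t)$ the usual augmentation of $\sigma(\barcX_0,\barW_s:s\le t)$.

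As in \cite{BGST}, the unknown constant is absorbed into the function
\[
u(t,x)=\log p(T-t,x)-\frac n2\int_0^{T-t}\beta^2(s)\,ds+\log c .
\]
Dividing the Fokker--Planck equation by $p$ shows that
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12\barbeta^2\bigl(x\cdot\nabla u+\Delta u+\|\nabla u\|^2\bigr)=0,
\qquad u(T,\cdot)=\log\pi .
\end{equation}

\section{The reverse FBSDE}

The sampler of \cite{BGST} is built on the system
\begin{equation}\label{eq:fbsde}
\begin{cases}
dX_t=\bigl(\tfrac12\barbeta^2(t)X_t+\barbeta(t)Z_t\bigr)dt+\barbeta(t)\,d\barW_t,
 & X_0=\barcX_0,\\[2pt]
dY_t=\tfrac12\|Z_t\|^2dt+Z_t\cdot d\barW_t, & Y_T=\log\pi(X_T).
\end{cases}
\end{equation}
In a \emph{strong solution}, $X$ and $Y$ are continuous and $(\cF_t)$-adapted,
and $Z$ is progressively measurable with $\int_0^T\|Z_t\|^2dt<\infty$ a.s. As
usual, $X$ and $Y$ are identified up to indistinguishability, and $Z$ up to
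$dt\otimes d\mathbb P$-null sets. The intended solution is
\begin{equation}\label{eq:star}
X_t^\star=\barcX_t,\qquad Y_t^\star=u(t,\barcX_t),\qquad
Z_t^\star=\barbeta(t)\nabla u(t,\barcX_t).
\end{equation}

One computation serves for both existence and uniqueness. Suppose that $(X,Z)$
satisfies the first line of \eqref{eq:fbsde}, and put
\[
G_t=\barbeta(t)\nabla u(t,X_t),\qquad \eta_t=\tfrac12(G_t-Z_t).
\]
The process $G$ is continuous, so $\int_0^T\|\eta_t\|^2dt<\infty$ a.s. By It\^o's
formula, \eqref{eq:pde}, and the relation $G=Z+2\eta$,
\begin{align}
du(t,X_t)
&=\bigl(G_t\cdot Z_t-\tfrac12\|G_t\|^2\bigr)dt+G_t\cdot d\barW_t\notag\\
&=\tfrac12\|Z_t\|^2dt+Z_t\cdot d\barW_t
 +2\bigl(\eta_t\cdot d\barW_t-\|\eta_t\|^2dt\bigr).\label{eq:ito}
\end{align}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:lip}, the triple \eqref{eq:star}
is a strong solution of \eqref{eq:fbsde}, with $\eta\equiv0$ and
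$X_T^\star\sim p_0$. It is the only strong solution for which
\begin{equation}\label{eq:adm}
\E\left[e^{\int_0^T\eta_t\cdot d\barW_t-\frac12\int_0^T\|\eta_t\|^2dt}
\int_0^T\|\eta_t\|^2dt\right]<\infty .
\end{equation}
\end{theorem}

Theorem~1 of \cite{BGST} asserts existence and uniqueness among the solutions
that satisfy both \eqref{eq:adm} and the Novikov condition
\begin{equation}\label{eq:novikov}
\E\left[e^{\frac12\int_0^T\|\eta_t\|^2dt}\right]<\infty .
\end{equation}
Both conditions hold when $\eta\equiv0$, so Theorem~\ref{thm:main} contains that
result in full. The next section explains the argument, and
Appendix~\ref{app:proofs} gives the proof.

\subsection{Other approaches}

General uniqueness theorems for convex quadratic BSDEs with unbounded terminal
values ask for exponential integrability of $Y$, in the form of moment bounds
\cite{BH} or of a class (D) condition \cite{DHR}. These differ from
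\eqref{eq:adm}, which constrains a single terminal random variable built from
$\eta$. One could also make the argument of \cite{BGST} more self-contained by
inserting a short proof of Novikov's theorem, such as that of Krylov
\cite{Krylov} or Ruf \cite{Ruf}. The change of measure and the martingale
argument under the new measure would still have to follow. The lemma below
replaces all three steps.

\section{The cubic martingale}

For any solution, \eqref{eq:ito} shows that the gap
$R_t=\frac12(u(t,X_t)-Y_t)$ satisfies
$dR_t=\eta_t\cdot d\barW_t-\|\eta_t\|^2dt$, and the terminal conditions give
$R_T=0$. Uniqueness thus reduces to a statement in one dimension.

\begin{lemma}\label{lem:cubic}
Let $M$ be a continuous local martingale on $[0,T]$ with $M_0=0$, let $R_0$ be a
real $\cF_0$-measurable random variable, and set
\[
A=\langle M\rangle,\qquad L=e^{M-A/2},\qquad R=R_0+M-A .
\]
If $R_T=0$ a.s.\ and $\E[L_TA_T]<\infty$, then $R_0=A_T=0$ a.s.
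\end{lemma}

The proof follows the local martingale
\[
L\,(k-R)\bigl(3A+k^2-(k-R)^2\bigr)
\]
until $R$ reaches a high level $k$. It starts near $2k^2R_0$ and ends at either
$0$ or $3kL_TA_T$. If $R_0>0$, the initial value grows quadratically in $k$ while
the mean of the final value grows at most linearly, and Fatou's lemma rules this
out. The polynomial is suggested by a classical formula: for a Brownian motion
started at $r\in(0,k)$, the exit time from $(0,k)$, counted only when the exit is
at $0$, has mean $r(k-r)(2k-r)/(3k)$. The proof does not use this formula.

\begin{remark}\label{rem:example}
Condition \eqref{eq:novikov} alone does not give uniqueness. To see this, we
adapt the first-passage construction of \cite[Section~2.2]{AIP}. The process
\[
1+\int_0^t\frac{d\barW^1_s}{\sqrt{T-s}}-\int_0^t\frac{ds}{T-s},\qquad t<T,
\]
is a Brownian motion with drift $-1$, run on a deterministic clock that diverges
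at $T$. It therefore first hits zero at a time $\sigma<T$ a.s. Let $R$ be this
process stopped at $\sigma$, and let
$\eta_t=(T-t)^{-1/2}e_1$ for $t\le\sigma$ and $\eta_t=0$ afterward. Solve the
Lipschitz equation
$dX_t=(b(t,X_t)-2\barbeta(t)\eta_t)\,dt+\barbeta(t)\,d\barW_t$ with
$X_0=\barcX_0$, and set
\[
Y_t=u(t,X_t)-2R_t,\qquad Z_t=\barbeta(t)\nabla u(t,X_t)-2\eta_t .
\]
By \eqref{eq:ito}, this is a strong solution of \eqref{eq:fbsde}, and
$Y_0=Y_0^\star-2$. It satisfies \eqref{eq:novikov}: in the notation of
Lemma~\ref{lem:cubic} with $M=\int\eta\cdot d\barW$, we have
$\E[e^{A_T/2}]=e\,\E[L_T]\le e$ by Appendix~\ref{app:primer}.
\end{remark}

\section{Conclusion}

The FBSDE characterization of the reverse diffusion follows from the identity
\eqref{eq:ito} and one explicit local martingale, all under the original measure.
The argument also separates the two admissibility conditions of \cite{BGST}:
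condition \eqref{eq:adm} identifies the reverse diffusion by itself, and the
Novikov condition does not.

\appendix

\section{Local martingale primer}\label{app:primer}

We use Fatou's lemma in the following standard form. If $N$ is a continuous local
martingale on $[0,T]$ with $N_0$ bounded, and $\xi$ is an integrable random
variable, then
\begin{equation}\label{eq:fatou}
N_t\le\xi\ \text{ for all }t\qquad\Longrightarrow\qquad \E[N_0]\le\E[N_T].
\end{equation}
Indeed, $N$ stopped at $\tau_j=\inf\{t:|N_t|\ge j\}\wedge T$ is a bounded
martingale, so $\E[N_{\tau_j}]=\E[N_0]$. Now apply Fatou's lemma to
$\xi-N_{\tau_j}\ge0$. In particular, a stochastic exponential
$L=e^{M-\langle M\rangle/2}$ with $M_0=0$ satisfies $dL=L\,dM$, and the choice
$N=-L$, $\xi=0$ gives $\E[L_T]\le1$.

\section{Reverse SDE}\label{app:reverse}

Equation~\eqref{eq:reverse} is classical \cite{Anderson,HP}. For the linear
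dynamics \eqref{eq:forward} it takes one integration by parts, once the reversed
Brownian motion is written down as in \cite{Pardoux}.

\begin{lemma}\label{lem:reverse}
Under Assumption~\ref{ass:smooth}, let
$B_t=W_t+\int_0^t\beta(r)\nabla\log p(r,\cX_r)\,dr$. Then
$\barW_t=B_{T-t}-B_T$ is a Brownian motion independent of $\cX_T$, and
\eqref{eq:reverse} holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Put $m_{r,t}=\exp(-\frac12\int_r^t\beta^2(v)\,dv)$. For $r>0$, the density
$p(r,\cdot)$ is a mixture of Gaussian densities with covariance
$(1-m_{0,r}^2)I_n$. Hence
\[
\E\|\nabla\log p(r,\cX_r)\|=\int_{\R^n}\|\nabla p(r,x)\|\,dx
\le\sqrt{n/(1-m_{0,r}^2)}=O(r^{-1/2}),
\]
and each $B_t$ is integrable.

Fix $s<t$ and $\theta\in\R^n$. For $r\le t$, let
$\phi(r,x)=\exp\bigl(im_{r,t}\,\theta\cdot x-\frac12(1-m_{r,t}^2)\|\theta\|^2\bigr)$.
Both $\phi$ and $\nabla\phi$ are bounded, and
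$d\phi(r,\cX_r)=\beta(r)\nabla\phi(r,\cX_r)\cdot dW_r$ by It\^o's formula. So
$\phi(r,\cX_r)$ is a bounded martingale that ends at $e^{i\theta\cdot\cX_t}$.
Using the It\^o isometry for the first term of $B$ and this martingale property
for the second, we find
\[
\E\bigl[(B_t-B_s)e^{i\theta\cdot\cX_t}\bigr]
=\int_s^t\beta(r)\int_{\R^n}(p\nabla\phi+\phi\nabla p)(r,x)\,dx\,dr=0,
\]
because $p\phi$ and its gradient are integrable in $x$. As $\theta$ is arbitrary,
$\E[B_t-B_s\mid\cX_t]=0$.

Let $\cG_t$ be the completion of $\sigma(\cX_t,\,W_r-W_t:t\le r\le T)$. These
$\sigma$-fields decrease in $t$, and $B_T-B_t$ is $\cG_t$-measurable. The
increments of $W$ after $t$ are independent of $(B_t-B_s,\cX_t)$, so
$\E[B_t-B_s\mid\cG_t]=0$. Thus $\barW$ is a continuous martingale for the
filtration $(\cG_{T-t})$. Its covariation matrix is $tI_n$, since the limits of
sums of products of increments are unaffected by reversing time or by adding a
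continuous process of finite variation. By L\'evy's characterization, $\barW$ is
a Brownian motion independent of $\cG_T$, hence of $\cX_T$.

Finally, \eqref{eq:forward} reads $d\cX_r=-b(T-r,\cX_r)\,dr+\beta(r)\,dB_r$.
Integrating over $[T-t,T]$ gives \eqref{eq:reverse}, because
$\int_{T-t}^T\beta\,dB=-\int_0^t\barbeta\,d\barW$. This last identity is clear
for step functions and extends to $\beta$ by uniform approximation.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Recall that $\E[L_T]\le1$. Since $A$ is nondecreasing and $R_T=0$,
\begin{equation}\label{eq:pathwise}
L_t=e^{R_t-R_0+A_t/2}\le e^{R_t}L_T .
\end{equation}

Fix $k>0$, and put $S=k-R$ and $H=S(3A+k^2-S^2)$. In It\^o's formula for $H$, the
terms $3S\,dA$ and $-3S\,d\langle S\rangle$ cancel. With $K=3A+k^2-3S^2$, this
leaves $dH=K\,dS=K(dA-dM)$, and so
\[
d(LH)=LH\,dM+LK(dA-dM)-LK\,dA=L(H-K)\,dM .
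\]
Let $\Gamma=\{0<R_0<k/2\}\in\cF_0$ and $\tau=\inf\{t:S_t\le0\}\wedge T$. Then
$N_t=\one_\Gamma L_{t\wedge\tau}H_{t\wedge\tau}$ is a continuous local
martingale with the following three properties.
\begin{itemize}
\item Its initial value $N_0=\one_\Gamma R_0(k-R_0)(2k-R_0)$ is bounded and is at
least $\frac34k^2R_0\one_\Gamma$.
\item On $\Gamma$, either $S_\tau=0$, or $\tau=T$ and $S_\tau=k$. Hence
$N_T\le3kL_TA_T$.
\item On $\Gamma$ and for $t\le\tau$ we have $S_t\ge0$, so \eqref{eq:pathwise}
gives $L_tS_t\le e^kL_TS_te^{-S_t}\le e^kL_T$. Hence $N$ is bounded above by the
integrable random variable $e^kL_T(3A_T+k^2)$.
\end{itemize}
By \eqref{eq:fatou}, $\E[N_0]\le\E[N_T]$, and therefore
\[
\E\bigl[R_0\one_{\{0<R_0<k/2\}}\bigr]\le\frac4k\,\E[L_TA_T].
\]
Letting $k\to\infty$ shows that $R_0\le0$ a.s. Both terms in the exponent of
$L_T=e^{-R_0+A_T/2}$ are then nonnegative. Since $\E[L_T]\le1$, both vanish a.s.
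\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In \eqref{eq:reverse} the noise is additive, and $b$ is continuous and uniformly
Lipschitz in $x$. Picard iteration, path by path, shows that the equation has
exactly one continuous solution starting from $\barcX_0$, and that this solution
is $(\cF_t)$-adapted. By Lemma~\ref{lem:reverse}, it is $\barcX$. Thus
\eqref{eq:star} is adapted and satisfies the first line of \eqref{eq:fbsde}, with
$\eta\equiv0$. The second line follows from \eqref{eq:ito} and
$u(T,\cdot)=\log\pi$. Moreover, $X_T^\star=\cX_0\sim p_0$.

Now let $(X,Y,Z)$ be a strong solution satisfying \eqref{eq:adm}, and set
$M_t=\int_0^t\eta_s\cdot d\barW_s$ and $R_t=\frac12(u(t,X_t)-Y_t)$. Then $R_T=0$,
and $R=R_0+M-\langle M\rangle$ by \eqref{eq:ito}. Condition \eqref{eq:adm} is the
integrability hypothesis of Lemma~\ref{lem:cubic}, which gives $R_0=0$ and
$\int_0^T\|\eta_t\|^2dt=0$. Hence $M$ and $R$ vanish identically, so
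$Y_t=u(t,X_t)$, and $Z_t=\barbeta(t)\nabla u(t,X_t)$ holds
$dt\otimes d\mathbb P$-a.e. The forward equation is then \eqref{eq:reverse},
whence $X=\barcX$ and $(X,Y,Z)=(X^\star,Y^\star,Z^\star)$.
\end{proof}

\end{document}
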